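# The Worst-Case Complexity of the k-means Method Is $2^{\Theta(n\log n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The `k-means` method never returns to an earlier partition, so on $n$ points with $k$ clusters it stops within $O(k^n)$ iterations. Arthur and Vassilvitskii showed that $2^{\Omega(\sqrt n)}$ iterations can be necessary, and Vattani raised this to $2^{\Omega(n)}$. We show that the worst case is *superexponential*. For every $k$ between an absolute constant and $n/2$, there is a set of $n$ unweighted points in Euclidean space on which `k-means` makes $k^{\Omega(n)}$ iterations without meeting a tie. The trivial upper bound is therefore tight up to the constant in the exponent, and the worst-case complexity on $n$ points is $2^{\Theta(n\log n)}$.

## 1 Introduction

Lloyd's `k-means` method [7] clusters $n$ points by alternating two operations. It sends each point to the nearest of $k$ centers, and it moves each center to the mean of the points it received. On ordinary data the process settles quickly. This paper determines how long it can last, as a function of $n$ and $k$, up to a constant in the exponent.

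**Related Work** Counting partitions bounds the number of iterations by $O(k^n)$. Inaba, Katoh and Imai [5] counted only Voronoi partitions and obtained $n^{O(kd)}$ in dimension $d$. The first superpolynomial lower bound, $2^{\Omega(\sqrt n)}$, is due to Arthur and Vassilvitskii [2]. Vattani [11] improved it to $2^{\Omega(n)}$, using $\Theta(n)$ clusters in the plane. To our knowledge this is the best published lower bound in any dimension, and it leaves the worst case between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

In other directions, Har-Peled and Sadri [4] bounded the running time on the line in terms of the spread, and Arthur, Manthey and Röglin [1] proved that the smoothed running time is polynomial. Roughgarden and Wang [9] showed that computing the outcome of the method is PSPACE-complete.

**Our Results** We prove a lower bound of $k^{\Omega(n)}$ iterations for all $k_0\le k\le n/2$, where $k_0$ and the constant in the exponent are absolute. Taking $k=\lfloor n/2\rfloor$ gives $2^{\Omega(n\log n)}$, which closes the gap above. The bound also holds for point sets of constant spread. Like the examples of [2], and unlike those of [11], ours are high-dimensional. The initial centers are chosen adversarially, and we do not optimize constants.

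The constructions in [2, 11] are binary counters, in which each part makes the next part run twice. We keep this recursive plan, but we need digits that take $k^{\Omega(1)}$ values and cost only $O(1)$ points each. A digit will be the position of a single point among the clusters. That point is led from one cluster to the next by a long sequence of small movements of the centers. These movements require many helper points, and most of the work goes into sharing the helpers among the digits.

Several tools come from elsewhere. Canceling points against their mirror images is a device from [2]. The sharing uses disjoint recovery sets from a Steiner system, as in the PIR codes of Fazeli, Vardy and Yaakobi [3]. To break ties we run a feedforward threshold circuit inside a symmetric network by letting the weights decrease with depth, a standard idea for Hopfield networks (see [10]). The circuit uses Kautz–Singleton codes [6] and a square-root bound on threshold circuit size that goes back to Nechiporuk [8]. We prove each tool in the form we need.

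Section 3 contains the construction and its low-spread version. Section 4 compares it with the upper bound, and Section 5 lists open problems. Two detailed verifications are in the appendices.

## 2 Preliminaries

Let $X$ be a finite set of points in $\mathbb R^d$, and let $c_1,\dots,c_k$ be centers. One *iteration* of `k-means` does the following.

1. Assign each point of $X$ to a nearest center.
2. Replace each center by the mean of the points assigned to it.

The method stops when no center moves.

**Definition 2.1.** *As in [2], a* means configuration *$M$ consists of data points and initial centers, and $T(M)$ is the number of iterations made from $M$. An iteration is* clean *if every point has a unique nearest center and every center receives a point.*

Our lower bounds count only an initial sequence of clean iterations. They therefore hold under every convention for ties and empty clusters. All constants hidden in $O(\cdot)$, including those in exponents, are absolute.

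## 3 Lower Bounds

### 3.1 $k^{\Omega(n)}$ Construction

**Theorem 3.1.** *There are constants $\beta\ge1$ and $m_0$ with the following property. For every integer $m\ge m_0$ there are positive integers $k_m,N_m\le m^\beta$ such that, for every positive multiple $N$ of $N_m$, some means configuration with $k_m$ clusters and at most $\beta N$ distinct data points begins with $m^N$ clean iterations.*

**Corollary 3.2.** *There are constants $c>0$ and $k_0$ such that, whenever $k_0\le k\le n/2$, some means configuration $M$ on $n$ distinct data points with $k$ clusters has $T(M)\ge k^{cn}$.*

*Proof.* Let $m=\lfloor (k/2\beta)^{1/\beta}\rfloor$, so that $k_m<k$ and $\beta N_m\le n/4$. Let $N$ be the largest multiple of $N_m$ with $\beta N\le n/2$. Then $N\ge n/4\beta$, and Theorem 3.1 gives $m^N=k^{\Omega(n)}$ iterations. At least $n/2$ points are left over. Put them in $k-k_m$ nonempty tight groups, far from each other and from the construction, and give each group a center at its mean. □

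We prove Theorem 3.1 in four parts. Section 3.2 replaces the geometry by an abstract system of particles. Section 3.3 describes a counter that makes $m^N$ steps. Section 3.4 implements the counter with $O(N)$ particles, assuming that ties are broken in our favor. Section 3.5 removes the ties.

### 3.2 Particle systems

**Definition 3.1.** *A* particle system *has $k$ clusters and finitely many particles. A particle $x$ has a* type *$\alpha(x)$, a vector $a_x$ in a Euclidean space, a set of* allowed *clusters, and a real* bias *$b(x,j)$ for each allowed cluster $j$. The* range *of a type is the set of clusters allowed for at least one of its particles.*

*A* run *is a finite sequence of assignments of the particles to allowed clusters. Consecutive assignments must differ, and the number of particles of each type in each cluster must stay constant.*

Write $C_t(j)$ for the contents of cluster $j$ at time $t$. Its *field* and *energy* are
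$$v_t(j)=\sum_{y\in C_t(j)}a_y,\qquad E_t(j)=\sum_{y\in C_t(j)}b(y,j)+\tfrac12\|v_t(j)\|^2 .$$

**Definition 3.2.** *Given real* prices *$\mu_t(\alpha,j)$, the* score *of $x$ at an allowed cluster $j$ at time $t$ is*
$$b(x,j)+\langle a_x,v_t(j)\rangle-\mu_t(\alpha(x),j).$$
*A run is* greedy *if, at every step $t\to t+1$, the next cluster of every particle maximizes its score at time $t$. A particle is* strict *if its maximizer is unique at every step.*

*A function $\psi_t(j)$ is* additive *on a set $J$ of clusters if there are real weights $G(y)$ such that $\psi_t(j)=\sum_{y\in C_t(j)}G(y)$ for all $t$ and all $j\in J$.*

**Lemma 3.3.** *Consider a greedy run in which all particles are strict and each cluster has fewer than $W$ particles, where $W$ is an integer. Suppose that for each type $\alpha$, the function $E_t(j)-W\mu_t(\alpha,j)$ is additive on the range of $\alpha$. Then some means configuration on $kW$ distinct points with $k$ clusters begins with one clean iteration for each step of the run.*

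*Proof.* Let $G_\alpha$ be the weights for type $\alpha$. Extend $b(x,j)$ by a very negative constant when $j$ is not allowed for $x$. This changes no energy. Take orthonormal vectors $h_\alpha$ and $f_j$, one for each type and each cluster, all orthogonal to the vectors $a_x$. For a large $L$, represent $x$ by the data point
$$\hat x=Lh_{\alpha(x)}+\sqrt W a_x+\frac{w_x}{L},\qquad\text{where}\quad w_x=\sum_j b(x,j)f_j+\sum_\alpha G_\alpha(x)h_\alpha .$$
Suppose cluster $j$ has $n_j$ particles, of which $n_{\alpha j}$ have type $\alpha$. Give it $W-n_j$ further data points, its *anchors*, located at
$$\frac{L}{W-n_j}\Big(Wf_j-\sum_\alpha n_{\alpha j}h_\alpha\Big).$$
The mean of these anchors and the points representing $C_t(j)$ is
$$c_j=Lf_j+\frac{v_t(j)}{\sqrt W}+\frac1{LW}\sum_{y\in C_t(j)}w_y .$$
The center nearest to $\hat x$ is the one that maximizes
$$\langle\hat x,c_j\rangle-\tfrac12\|c_j\|^2+\tfrac12L^2=b(x,j)+\langle a_x,v_t(j)\rangle+\frac1W\Big(\sum_{y\in C_t(j)}G_{\alpha(x)}(y)-E_t(j)\Big)+o(1),$$
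where the error tends to zero as $L\to\infty$. For allowed $j$ this is the score of $x$ plus $o(1)$, and for other $j$ it is very negative. For an anchor, the left side is of order $L^2$ at its own cluster and bounded at the others.

So for large $L$, `k-means` started from the means at the first time follows the run, and the anchors stay in place. Only finitely many strict inequalities are involved, so a small perturbation makes the points distinct. □

### 3.3 The counter

Fix a large $m$. Let $P=10^6m$, let $q$ be a prime in $[40P^3,80P^3]$, and put
$$B=3q^2P,\qquad p=mB,\qquad R=p(p+1).$$

We first describe how a unit vector is handed from one cluster to another in $P$ steps. Let $e$ be the first standard basis vector of $\mathbb R^5$. An *option* is a pair $(g,b)$ of a vector and a bias. Its *value* at a vector $v$ is $b+\langle g,v\rangle$. Let $\chi_\tau=1$ if $\tau>P/2$, and $\chi_\tau=0$ otherwise.

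**Lemma 3.4.** *There are a number $\gamma>0$ with $(3m+1)\gamma<1/4$, and options $(g^\pm_w,b^\pm_w)$ in $\mathbb R^5$ for $1\le w\le P-1$, with the following properties. The coordinates of each $g_w^\pm$ are integer multiples of $P^{-3}$ in $[-40,40]$. Call the two options with $w=1$* starters*, and put*
$$g_0^\pm=0,\qquad v^+_\tau=g^+_\tau+\chi_\tau e,\qquad v^-_\tau=g^-_\tau+(1-\chi_\tau)e .$$

1. *At $0$, $e$ and $3e$, the starters have value zero and the other options have negative value.*
2. *At $v^\pm_\tau$ with $1\le\tau\le P-2$, option $(\pm,\tau+1)$ has positive value, larger than that of any other option. At $v^\pm_{P-1}$, the starters have value at most zero and the other options have negative value.*
3. *For $0\le\tau<P$ we have $\langle e,v_\tau^++v_\tau^-\rangle=1$. The number $\gamma+\langle e,v^+_\tau-v^-_\tau\rangle$ is negative for $\tau<P/2$ and positive for $\tau\ge P/2$.*

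The proof is an explicit calculation, given in Appendix A.

**Cells and tokens.** There are $R$ *rows* of clusters, indexed modulo $R$. Each row has *bays* $1,\dots,3m$, *bypasses* $1,\dots,3m$, and *terminals* $0,\dots,m-1$. We call all these clusters *cells*.

Take mutually orthogonal copies $U_0,U_1,\dots$ of $\mathbb R^5$ and a small $\lambda>0$. For $g\in\mathbb R^5$, let $g[i]$ be $\lambda^i$ times the copy of $g$ in $U_i$. The digits of the counter are *tokens* $0,\dots,N-1$, where $mR$ divides $N$. Token $i$ has vector $e[i]$, row $i\bmod R$, and *round* $\lfloor i/R\rfloor$. It may use the following cells.

- Level $0$: the bays of the preceding row.
- Level $\ell$, for $1\le\ell\le3m$: bay $\ell$ and bypass $\ell$ of its own row.
- Level $3m+1$: the terminal of its own row whose number is its round modulo $m$.

Its bias at level $\ell$ is $\lambda^{2i}\big(\gamma(\ell-3m-1)-\frac12\big)$. A token is *parked* when it is in a bay or terminal of its own row.

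In each of its cells, token $i$ has the options $(g^\pm_w[i],\lambda^{2i}b^\pm_w)$, with one modification. In a bay of its own row, we add $3e[i+1]$ to the vector of option $(+,3P/4)$. This extra term will pull token $i+1$ back to level $0$.

We group the tokens in two ways. A *file* consists of the $m$ tokens with a given row and a given value of $\lfloor\text{round}/m\rfloor$. Within each round, every residue class modulo $p+1$ has $p$ tokens, and we split it into *teams* of $m$. Two tokens are *rivals* if they share a file or a team.

**The schedule.** Token $0$ starts in a cell of level $0$, and every other token starts in its terminal. We then execute $\mathrm{Walk}(0)$, where $\mathrm{Walk}(i)$ is the following procedure.

1. For $\ell=1,\dots,3m$: if a rival of $i$ is parked in a bay numbered $\ell$, token $i$ *hops* to bypass $\ell$. Otherwise it hops to bay $\ell$, and then, if $i<N-1$, we execute $\mathrm{Walk}(i+1)$.
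2. Token $i$ hops to its terminal.

A hop occupies $P$ consecutive times, its *phases* $\tau=0,\dots,P-1$. Token $i$ is in the source cell for $\tau\le P/2$ and in the destination afterwards. At phase $\tau\ge1$, the source holds option $(-,\tau)$ of token $i$ and the destination holds option $(+,\tau)$. No other options are held. If the destination is a bay and $i<N-1$, then token $i+1$ moves from its terminal to that bay between phases $3P/4$ and $3P/4+1$.

The *situation* at a given time consists of the hopping token, its source, its destination and the phase. Let $v_t(j)$ be the sum of the vectors of the tokens in cell $j$ and of the option held there, if any. Options in $j$ are evaluated at $v_t(j)$.

**Lemma 3.5.** *The schedule has at least $m^N$ hops, and rivals are never parked at the same time in bays with the same number. If $\lambda$ is small enough, the following hold at every step $t\to t+1$.*

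1. *The next cell of token $i$ is the unique maximizer of $b(i,j)+\langle e[i],v_t(j)\rangle$ among its cells.*
2. *Suppose $t$ is a phase in $[1,P-2]$ of a hop of $i$, and $j$ is the source or destination. Then the option that $j$ holds next has positive value, larger than that of any other option of $i$ in $j$.*
3. *For every other token $i$ and cell $j$ of $i$, that is, for every pair $(i,j)$ not covered by part 2, the starters of $i$ in $j$ have value at most zero, with equality if $t$ is a phase $0$. The other options of $i$ in $j$ have negative value.*

*Proof.* Whenever $\mathrm{Walk}(i)$ chooses a destination, the later tokens are in their terminals. The earlier tokens are parked in bays and stay there throughout $\mathrm{Walk}(i)$. Token $i$ has $2m-2$ rivals, so it uses at least $m$ bays. This gives at least $m^N$ hops. The claim about rivals is enforced by the choice of destination.

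Consider the component of $v_t(j)$ in $U_i$. During a hop of $i$, it is $v^-_\tau[i]$ in the source, $v^+_\tau[i]$ in the destination, and zero elsewhere. At other times it is $e[i]$ in the cell of token $i$, it is $3e[i]$ in a bay holding the modified option of token $i-1$, and it is zero elsewhere.

Parts 2 and 3 now follow from parts 1 and 2 of Lemma 3.4. Indeed, the modification affects no starter, and it changes a value by $O(\lambda^{2i+2})$. After division by $\lambda^{2i}$, this is too small to affect the strict inequalities.

For part 1, divide the scores of token $i$ by $\lambda^{2i}$. Its biases then differ by less than $1/4$. Outside its own hops, it therefore prefers a field of $3$ to a field of $1$, and a field of $1$ to a field of $0$, as the schedule requires. During its own hop, the destination is one level above the source. By part 3 of Lemma 3.4, the token prefers the destination exactly when $\tau\ge P/2$. One of these two cells contributes a field of at least $1/2$, so the preferred cell also beats every third cell. □

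### 3.4 Sharing particles

One particle for each option would be far too many. We now implement the schedule with $O(N)$ particles, and we also arrange the additivity that Lemma 3.3 requires.

Give each cell a mirror copy, making $\kappa=14mR$ cells in all. Add $\kappa$ sets of five *service clusters*. Each set consists of *depots* $0,1,2$, a *desk* and a *hub*. Desks and hubs stay empty until Section 3.5. The total number of clusters is $k_m=6\kappa$.

We divide the tokens into *sectors* of $S$ consecutive tokens, where $S$ is specified in the next lemma, and we assume that $\kappa S$ divides $N$. Sector $s$ uses service set $s\bmod\kappa$. Every particle will belong to a sector.

**Lemma 3.6.** *There is an integer $H$ with $6\kappa\le H\le m^{O(1)}$ such that, for $S=mRH^{100}$, the schedule is implemented by a greedy run with the following properties.*

1. *Each sector has $O(S)$ particles, and each cluster holds $O(N/\kappa)$ particles.*
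2. *Each step moves at most $H$ particles. The moves are determined by the situations before and after the step. If token $i$ is hopping before the step, the moving particles belong to the sectors of tokens $i-1$, $i$ and $i+1$.*
3. *The tokens are strict particles. Each option held by a cell is represented there by a particle called its* carrier*, which is strict unless the option is a starter.*
4. *For each type $\alpha$ and each $W$, the function $E_t(j)-W\mu_t(\alpha,j)$ is additive on the range of $\alpha$. Also, $E_t(j)$ is additive on every set consisting of one cluster and one hub.*

*Proof.* We describe the particles for the original cells and add mirror images at the end. The allowed clusters of a particle are those it visits at some time. Vectors, biases and prices that we do not specify are zero.

**Carriers.** Divide the tokens into *batches* of $B$ consecutive tokens. Within a batch, each residue class $\Gamma$ modulo $3q^2$ has $P$ members. A token has $2P-1$ kinds of options, counting the modified one. For each $\Gamma$ and each kind, create one carrier. Its vector is the sum, over $i\in\Gamma$, of the vector of that option of $i$. This uses fewer than $2B$ carriers per batch.

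When a cell holds an option of $i\in\Gamma$, the carrier of that kind is in the cell. Otherwise it is in depot $0$. Different members of $\Gamma$ use disjoint sets of cells, so we may give the carrier, in each cell, the bias of the option it represents there.

**Ballast.** When a carrier represents an option of $i$, we must cancel the contributions of the other members of $\Gamma$. Suppose vectors $y_u$ are indexed by the points of $\mathbb F_q^2$. Take $4q^2$ particles, with vectors
$$\pm y_u\quad(u\in\mathbb F_q^2),\qquad\qquad \pm\sum_{u\in\Lambda}y_u\quad(\Lambda\text{ a nonvertical line}).$$
For each of the $q$ such lines through $u$, the line sum and the vectors $-y_{u'}$ with $u'\in\Lambda\setminus\{u\}$ add up to $y_u$. These $q$ sets of particles are disjoint. Hence every integer multiple $zy_u$ with $|z|\le q$ is the sum of a subset of the particles.

Starting at the first index of a batch, take $3P+1$ consecutive blocks of $q^2$ indices. They cover the batch and the index after it. For each block and each standard basis vector $e'$ of $\mathbb R^5$, apply the construction to the vectors $P^{-3}e'[i]$, with $i$ in the block. Give the batch three copies of this supply, which is $O(B)$ *ballast* particles. The first copy serves sources, the second serves destinations, and the third cancels the extra terms of modified options.

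All coefficients to be canceled are integers of absolute value at most $40P^3\le q$. Within each copy, different members of $\Gamma$ need different blocks. So for each option we can fix a set of ballast that cancels the unwanted part of its carrier exactly, using only the blocks of $i'$ and $i'+1$ for $i'\in\Gamma\setminus\{i\}$. This set accompanies the carrier. Unused ballast is in depot $0$. The field of each cell is now the vector $v_t(j)$ of Section 3.3.

The field of any cell of token $i$ always lies in the span of the spaces $U_{i''}$ with $i''\equiv i-1$, $i$ or $i+1\pmod R$. Every index in the blocks just used differs from $i$ by at least $2q^2$ and by at most $B+q^2<R-1$. Consequently, at all times:

(∗) *Ballast is orthogonal to the field of every cell it is allowed in. In every cell a carrier is allowed in, its bias plus its inner product with the field equals the value of the option it represents there.*

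Batches that lie in the same sector and have the same rows share two types. One is for their tokens and ballast, and the other is for their carriers. Both types use depot $0$.

**Flags and tags.** These particles provide additivity. A cell in row $r$ has one of $7m$ places in that row. Its *first color* is $(r\bmod(p+1),\text{place})$ and its *second color* is $(r\bmod p,\text{place})$. The two colors together determine the cell.

At phase $\tau$ of a hop of $i$, give the source and the destination the *labels* $(\lfloor i/R\rfloor,\,i\bmod2,\,-,\,\tau)$ and $(\lfloor i/R\rfloor,\,i\bmod2,\,+,\,\tau)$. Since $R$ is even, a cell and its label determine $i$.

For $\nu\in\{1,2\}$, each $\nu$-th color and each label, create a *flag* of family $\nu$, belonging to the sector of the label's round. It is in the cell with that color and label when there is one, and in depot $\nu$ otherwise. There are $7m(2p+1)\cdot4P=O(R)$ flags per round.

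For each team and each $1\le\ell\le3m$, create a *tag*. When a member of the team is parked in bay $\ell$ of its row, the tag is there too. Otherwise it is in depot $1$. This is well defined by Lemma 3.5, and it uses three tags per token. The bays that a tag visits all have the same first color, which we take as the color of the tag.

Flags with the same family, color and sector form a type. A tag joins the first-family type of its color and sector.

**Fillers.** These particles keep the counts constant. For each file and each bay or terminal in its row, create one filler of the type of the file's tokens. For a bay, create one more, of the type of the tags that accompany those tokens there. These fillers are in the cell except while a member of the file is parked there. At most one member is parked there at a time.

Call unparked tokens, and carriers, ballast and flags that are in a cell, *visitors*. For each type and cell, create numbered *spare* fillers, as many as the largest number of visitors of that type that the cell ever has at once. When it has $h$ such visitors, the first $h$ spares are out of the cell. A filler that is out waits in the depot of its type. Each type now has a constant count in every cell, and hence also in its depot. A carrier type has at most one filler per cell.

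**Mirror images.** Finally, duplicate all particles and types. A duplicate has the opposite vector and the same biases and prices. It moves in step with its original, using the mirror cells and the same depots. Every service cluster then has field and energy zero. Scores and energies in mirror cells equal those in the original cells, so it suffices to check the originals.

**Counting.** The visitors are determined by the situation. Tags and non-spare fillers move only when a token does, and in a way determined by that move. Flags move at every step, so we have a run. The number of particles moved in a step and the number of spares in a sector are both $m^{O(1)}$, with bounds that do not depend on $S$. Let $H\ge6\kappa$ bound both. This gives property 2.

Each sector has $O(S)$ particles, of which $O(S/mR+H)=O(S/\kappa)$ are in any one cell. Each depot serves $N/\kappa S$ sectors. This gives property 1.

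**Greediness.** In the case of part 2 of Lemma 3.5, put a positive price in cell $j$ on the carrier type of token $i$. Choose it below the value of the next option and above the values of all other options in $j$. All remaining prices are zero.

By Lemma 3.5 and (∗), tokens and carriers move greedily. Tokens are strict. A carrier of a non-starter has positive score in the cell it should occupy next, if there is one, negative score in its other cells, and score zero in the depot. So it is strict too.

The filler of a carrier type has score zero in the depot, and minus the price in its cell. When the price is positive, the cell holds a carrier at the next time, so the filler is indeed due in the depot. When the price is zero, the filler is indifferent. All other particles have score zero in all their allowed clusters. Thus the run is greedy and property 3 holds.

**Additivity.** Fix $\alpha$ and $W$, and let $\psi_t(j)=E_t(j)-W\mu_t(\alpha,j)$. This vanishes on service clusters. Since the spaces $U_i$ are orthogonal, in a cell it has the form
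$$\psi_t(j)=\sum_{i\text{ parked in }j}\omega(i,j)\;+\;\varphi(j,\text{label of }j),\qquad \omega(i,j)=b(i,j)+\tfrac12\lambda^{2i}.$$
The last term is absent if $j$ has no label. Otherwise it collects the price and the remaining contributions of the held option, the hopping token and the next token. The cell and its label determine all of these. Note also that $\omega(i,j)=0$ when $j$ is a terminal. Below, all weights that we do not specify are zero.

Suppose $\alpha$ is a token type or a carrier type. The cells in its range lie in $B+1$ consecutive rows, so they have distinct first colors. For each such cell $j$, give each first-family flag of its color the weight $\varphi(j,\text{label})$, if that label occurs at $j$. Give each tag that ever visits $j$ the weight $\omega(i,j)$, where $i$ is the member of its team in the row of $j$. No particle receives two weights, and none of these particles visits depot $0$. So the weights represent $\psi$ on the range. The same argument represents $E$ on one cell together with a hub. On a service cluster together with a hub, zero weights suffice.

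Suppose instead that $\alpha$ is a flag type of family $\nu$. The cells in its range share their $\nu$-th color, so their other colors are distinct. Represent $\varphi$ as before, using flags of the other family. The cells of token $i$ lie in two consecutive rows, so at most one of them, say $j$, is in the range. Give the token weight $\omega(i,j)$ if it is parked when in $j$. Neither tokens nor flags of the other family visit depot $\nu$. This proves property 4. □

### 3.5 Breaking ties

Call the tokens and the carriers of non-starters, together with their mirror images, *visible*. Visible particles are strict, so they tolerate any sufficiently weak disturbance. We attach a circuit that reads them and tells the invisible particles where to go.

A *gate* $g$ belongs to a sector and has a *site*, which is a cluster other than a hub. Its inputs are gates of the same sector and visible particles, each with an integer weight, and it has an integer threshold $\theta_g$. Let $I_t(g)$ be the total weight of the input gates that are on at time $t$ and the input particles that are in its site at time $t$. The gate is on at time $t+1$ exactly when $I_t(g)\ge\theta_g$. In an acyclic network of depth $O(1)$, the run determines all gate values from some time $t_0=O(1)$ onward.

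**Lemma 3.7.** *There are a positive integer $\rho$ and an acyclic network of depth $O(1)$, in which certain gates called* wires *are* attached *to invisible particles, with the following properties.*

1. *Each sector has $O(S)$ gates. Each cluster other than its desk is the site of $O(S/\kappa)$ of them.*
2. *The following are at most $m^{O(1)}$ in absolute value: $\rho$, all weights and thresholds, the number of connections of any gate or particle, and the number of gates that are on at any time $t\ge t_0$.*
3. *Every invisible particle $x$ is attached to some wire. For each step $t\to t+1$ with $t\ge t_0$, consider the wires with site $j$ that are attached to $x$ and on at time $t$. There are at least $\rho$ of them if $x$ enters $j$ in this step, and fewer than $\rho/4$ otherwise.*

The network is built in Appendix B. It matters that the bounds in property 2 do not depend on $N$.

*Proof of Theorem 3.1.* Start the run of Lemma 3.6 at time $t_0$, and call its particles *old*. We add particles for the gates and define a second set of vectors $a'$ and biases $b'$ for all particles. In the first set, new particles have zero vectors, biases and prices.

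**The second vectors.** We define a symmetric matrix $K$, indexed by old particles and gates, as a sum of positive semidefinite $2\times2$ blocks. Let $A_g>0$ be numbers to be chosen.

- If $u$ is an input of $g$ with weight $w$, add $\begin{pmatrix}z^2&z\\ z&1\end{pmatrix}$ on the indices $(u,g)$. Here $z=A_gw/2$ if $u$ is a gate with the same site as $g$, and $z=A_gw$ otherwise.
- If $g$ is one of the $n_x$ wires attached to $x$, add $\begin{pmatrix}8n_x/\rho&4\\ 4&2\rho/n_x\end{pmatrix}$ on the indices $(g,x)$.

Let $\mathrm{out}(g)$ consist of the gates that $g$ feeds and the particles attached to it. Working backwards through the network, set
$$A_g=8\Big(1+K(g,g)+\sum_{h\in\mathrm{out}(g)}|K(g,h)|\Big).$$
The right side involves $A_h$ only for gates $h$ fed by $g$. Since the depth is constant, all $A_g$ and all entries of $K$ are at most $m^{O(1)}$ in absolute value. Choose vectors $a'_x$ and $a'_g$ with Gram matrix $K$. For each old particle, set $b'(x,j)=-K(x,x)/2$.

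**The new particles.** Each gate $g$ becomes a new type with two particles $g^+$ and $g^-$, allowed in its site and in the hub of its sector. The particle $g^\pm$ has second vector $\pm a'_g/2$. Its second bias is $\mp A_g(\theta_g-\frac12)/2$ in the site and zero in the hub. When $g$ is on, $g^+$ is in the site and $g^-$ is in the hub. When $g$ is off, they are exchanged.

Each cluster also gets one particle of a type of its own, allowed only there. Its second vector and bias cancel the totals that the gate particles would contribute to that cluster if all gates were off. The second field is then
$$v'_t(j)=\sum_{\text{old }x\in C_t(j)}a'_x\;+\sum_{g\text{ on, with site }j}a'_g\;-\sum_{g\text{ on, with hub }j}a'_g .$$

Consider the second energy $E'_t(j)$. Distinct old particles have orthogonal second vectors, and their squared lengths cancel against their biases. Every remaining term involves a gate that is on. Hence
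$$|E'_t(j)|\le m^{O(1)},\quad\text{independently of }N. \tag{1}$$

**The second scores.** Call $b'(x,j)+\langle a'_x,v'_t(j)\rangle$ the *second score*. We claim that for gate particles and invisible particles, the next cluster beats every other allowed cluster by at least $1$ in second score.

For $g^+$, the second score in the site minus that in the hub is
$$\tfrac12\Big(A_g\big(I_t(g)-\theta_g+\tfrac12\big)+\zeta\Big),\qquad |\zeta|\le2K(g,g)+2\sum_{h\in\mathrm{out}(g)}|K(g,h)|\le \frac{A_g}4 .$$
Here an input gate acts once through the common hub, and once more if it shares the site; the definition of $z$ allows for this. The difference has the correct sign and has absolute value at least $A_g/8\ge1$. For $g^-$ it is negated.

For an invisible particle $x$ we have $K(x,x)=2\rho$. Up to a constant, its second score at $j$ is four times the number of its wires that are on with site $j$, plus $2\rho$ if $x$ is now in $j$. If $x$ should move, its target scores at least $4\rho$ and every other cluster scores less than $3\rho$. If it should stay, its own cluster scores at least $2\rho$ and every other cluster scores less than $\rho$. This proves the claim.

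**Combining the two.** Every cluster still has $O(N/\kappa)$ particles. Choose an integer $W=\Theta(N/\kappa)$ larger than all the cluster sizes. By (1), there is a multiple $N_m=m^{O(1)}$ of $\kappa S$ such that $|E'_t(j)|\le W/4$ whenever $N\ge N_m$. For a small $\epsilon>0$, use the vectors, biases and prices
$$(a_x,\sqrt\epsilon\,a'_x),\qquad b+\epsilon b',\qquad \mu_t(\alpha,j)+\epsilon E'_t(j)/W .$$

The new score is the first score, plus $\epsilon$ times the second score, minus a term of absolute value at most $\epsilon/4$. Gate particles and invisible particles already maximize the first score, so the claim makes them strict. Visible particles remain strict when $\epsilon$ is small. The remaining particles have only one allowed cluster.

The new energy is $E+\epsilon E'$. So the new energy minus $W$ times the new price is again $E-W\mu$. By property 4 of Lemma 3.6, this is additive on the range of every type, old or new.

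Lemma 3.3 now gives a means configuration with $6\kappa=m^{O(1)}$ clusters and $6\kappa W=O(N)$ distinct points. It begins with at least $Pm^N-O(1)\ge m^N$ clean iterations. □

### 3.6 Low spread

The *spread* of a point set is its diameter divided by its smallest pairwise distance. The doubling argument of [2, Proposition 3.6] applies to our examples.

**Proposition 3.8.** *For even $n$ and $k_0\le k\le n/4$, there is a means configuration $M$ on $n$ points with $k$ clusters and spread at most $3/2$ such that $T(M)\ge k^{cn/2}$.*

*Proof.* Apply Corollary 3.2 with $n/2$ points. Replace each point $x$ by the two points $(x,\pm Lu_x)$, where the $u_x$ are new orthonormal vectors, and replace each center $c_j$ by $(c_j,0)$. By induction, both copies of $x$ always choose the center that $x$ would choose, and the new coordinates of all centers stay zero. As $L\to\infty$, the spread tends to $\sqrt2$. □

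## 4 Upper Bounds

The matching upper bound is the classical one. The sum of squared distances from points to their centers never increases, and it decreases whenever a center moves. The iterations in which a center moves therefore produce distinct partitions, so $T(M)\le\min(k,n)^n+1$. Together with Corollary 3.2, this gives the following.

**Theorem 4.1.** *In unrestricted dimension, the worst-case number of iterations of `k-means` on $n$ points with $k$ clusters is $k^{\Theta(n)}$, uniformly for $k_0\le k\le n/2$. The worst case over all $k$ is $2^{\Theta(n\log n)}$.*

## 5 Further Work

Our constant $c$ is very small, mainly because of the weights in the tie-breaking circuit. We do not know whether `k-means` can take $k^{(1-o(1))n}$ iterations.

Our examples fit in $\mathbb R^n$, since the centers lie in the affine hull of the data. The bound of [5] shows that $2^{\Omega(n\log n)}$ iterations require $kd=\Omega(n)$. It would be interesting to know whether they can occur in a fixed dimension.

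Finally, the reduction to random initial centers in [2] increases the number of points polynomially, so it does not preserve a superexponential bound. Our argument leaves open whether such a bound holds with high probability under random seeding.

## A Calculation for Lemma 3.4

Each of the two fields travels once around a large circle orthogonal to $e$. Its $e$-coordinate changes only on the far side of the circle. We first ignore the requirement that coordinates be multiples of $P^{-3}$.

**The options.** Let $\delta=100/P$. Split $e^\perp$ into two orthogonal planes. In the first, let $y_0,y_1,\dots,y_P=y_0$ be the consecutive vertices of a regular $P$-gon with side $\delta$ and $y_0=0$. Let $y'_w$ be a copy of $y_w$ in the second plane. The polygon has diameter less than $32$. Since $\sin x\ge0.97x$ on $[0,\pi/8]$,
$$\|y_w-y_\tau\|^2\ge0.94\,\delta^2s^2\quad\text{if $w$ and $\tau$ have cyclic distance }s\le P/8. \tag{2}$$
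At larger cyclic distances, $\|y_w-y_\tau\|^2>146$.

Let $u^*=\frac12-(P-\frac12)\delta^2$, which lies in $[0.49,0.5]$. For $0\le w\le P$, let $u_w$ be the point of $[0,1]$ nearest to
$$u^*+\frac{\delta^2}{100}\,(w-P/2)\,|w-P/2| .$$
Then $u_w=\chi_w$ when $|w-P/2|\ge P/10$. It follows that
$$|u_{w+1}-u_w|\le\frac{\delta^2(P/5+1)}{100}\le\frac\delta4 .$$

Put $\eta_0=0$, put $\eta_w=\delta^2(w-\frac12)$ for $1\le w\le P/2$, and put $\eta_w=\delta^2(w-P)$ for $w>P/2$. Thus $|\eta_w|\le0.01$. With $\xi_w=u_w-\chi_w$, define
$$g^+_w=\xi_we+y_w,\qquad b^+_w=\eta_w-\tfrac12\big(u_w^2+\|y_w\|^2\big)+\tfrac12\chi_w,$$
$$g^-_w=-\xi_we+y'_w,\qquad b^-_w=b^+_w+\xi_w .$$
For $w=0$ and $w=P$ these formulas give the *null option* $(0,0)$, which we keep for comparison. We have $v^+_\tau=u_\tau e+y_\tau$ and $v^-_\tau=(1-u_\tau)e+y'_\tau$. Option $(-,w)$ has the same value at $v^-_\tau$ as option $(+,w)$ has at $v^+_\tau$.

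**Part 1.** We have $\xi_1=b_1^+=0$. We claim that
$$z\xi_w+b^+_w\le-\delta^2/4\qquad\text{for }2\le w\le P-1\text{ and }|z|\le3. \tag{3}$$
If $w\le P/8$, then $\xi_w=0$ and $b^+_w\le\delta^2(w-\frac12-0.47w^2)\le-0.38\delta^2$. If $w\ge7P/8$, then $\xi_w=0$ and $b^+_w\le\eta_w\le-\delta^2$. Otherwise $b^+_w\le-72$ and $|\xi_w|\le1$. This proves (3).

Consider a vector with $e$-coordinate $z\in[0,3]$ and no component in the plane of a given option. The value of the option there is $z\xi_w+b_w^+$ or $(1-z)\xi_w+b_w^+$, according to its sign. So it is zero for a starter and at most $-\delta^2/4$ for the other options. This proves part 1. It also handles, in part 2, the options whose sign is opposite to that of the field.

**Part 2.** By symmetry we need only consider the options $(+,w)$ at $v_\tau^+$, for $1\le\tau\le P-1$. The value of such an option is $\frac12\|v^+_\tau\|^2+F(w)$, where
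$$F(w)=-\tfrac12\|y_w-y_\tau\|^2-\tfrac12(u_w-u_\tau)^2+\eta_w+\chi_w\big(\tfrac12-u_\tau\big).$$
We show that $F(w)\le F(\tau+1)-\delta^2/4$ whenever $0\le w\le P$ and $w\not\equiv\tau+1\pmod P$. Since the null option has value zero, this proves part 2. Let $s=w-\tau$.

*Case 1: $|s|\le P/8$.* For $w\ge1$,
$$\eta_w+\chi_w(\tfrac12-u_\tau)=\delta^2(w-\tfrac12)+\chi_w(u^*-u_\tau).$$
If $\chi_w\ne\chi_{\tau+1}$, then $P/2$ lies between $\tau$ and $w$, and so $|u^*-u_\tau|\le\delta^2s^2/100$. Using (2) and $|u_{\tau+1}-u_\tau|\le\delta/4$, we get
$$\frac{F(w)-F(\tau+1)}{\delta^2}\le-0.47s^2+\frac12+\frac1{32}+(s-1)+\frac{s^2}{100}=-0.46s^2+s-\frac{15}{32}.$$
This is less than $-1/4$ for every integer $s\ne1$. For $w=0$ the right side must be increased by $1/2$. But then $s\le-1$, and the conclusion still holds.

*Case 2: $P/8<|s|<7P/8$.* Here $F(w)\le-72$, while $F(\tau+1)\ge-1$.

*Case 3: $|s|\ge7P/8$.* Here $\xi_w=0$, and $y_w$ and $y_\tau$ lie on opposite sides of the vertex $0$ within a quarter of the circle. So $\langle y_w,y_\tau\rangle\le0$, and the value $b_w^++\langle y_w,y_\tau\rangle$ is at most zero.

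If $\tau\le P-2$, apply Case 1 to whichever of $0$ and $P$ is near $\tau$. It shows that option $\tau+1$ has value at least $\delta^2/4$, as needed. If $\tau=P-1$, option $\tau+1$ is null. The required inequality then follows from (3) when $w\ge2$, and from $\langle y_1,y_{P-1}\rangle=-\delta^2\cos(2\pi/P)$ when $w=1$.

**Part 3.** The $e$-coordinates of $v_\tau^+$ and $v_\tau^-$ add up to $1$. Let $\gamma=1-2u^*+\delta^2/100$. Then $0<\gamma\le2P\delta^2=0.02/m$, and
$$\gamma+\langle e,v^+_\tau-v^-_\tau\rangle=2(u_\tau-u^*)+\delta^2/100 .$$
This is at most $-\delta^2/100$ for $\tau<P/2$ and at least $\delta^2/100$ for $\tau\ge P/2$.

**Rounding.** Round each $\xi_w$, and each coordinate of $y_w$ and $y'_w$, to a nearest multiple of $P^{-3}$. Keep the biases and $\gamma$. All vectors are bounded, so all values change by $O(P^{-3})$. The strict inequalities above have margin at least $\delta^2/100=100P^{-2}$, so they survive for large $m$. The starter values that were zero remain zero, because they come from orthogonality and zero biases. The identity in part 3 is also preserved. □

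## B Circuit for Lemma 3.7

We use the following simple form of Nechiporuk's bound. Any Boolean function of $h$ bits is computed by a depth-three threshold circuit with $O(2^{h/2})$ gates and weights $\pm1$. To see this, split the input into two halves, and compute an indicator for each possible value of each half. For each value $u$ of the first half, one gate adds the indicator of $u$ to the indicators of all second halves that give output $1$ together with $u$, and tests whether the sum is at least $2$. A last gate takes the OR. We call such a circuit a *table*.

Call a time *legible* for sector $s$ if it is a phase $\tau\ge2$ of a hop of a token in that sector. At such a time, the original cells contain exactly two visible carriers of the sector, one of each sign. At other times they contain none. Among any three consecutive times, at least one is legible for some sector.

For each sector we build three circuits, of depths $D=D_0,D_0+1,D_0+2$, where $D_0$ is a large enough constant. A gate in one layer takes gate inputs only from the previous layer. We pass values along with copying gates, at a constant factor in size. Thus a computation that starts by reading the particles at time $t$ reaches layer $h$ at time $t+h$. If $t$ is legible for the sector, the last layer will announce the step $t+D\to t+D+1$. Otherwise every gate of that computation will be off. Gates have the desk as their site unless we say otherwise.

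**Step 1: Read the situation.** Encode the hopping token within its sector, its source and the phase by a binary string that begins with $1$. Encode the destination by a second string. A carrier of sign $-$ and the cell containing it determine the first string. The cell containing a carrier of sign $+$ determines the second.

For each original cell and each bit position, put a gate at that cell. It tests whether the cell contains one of the visible carriers of the sector that would make this bit $1$. Taking ORs over the cells gives both strings.

If $t$ is not legible, all these gates are off. The leading bit is on exactly when $t$ is legible. We make every later gate require a copy of this bit, by giving the bit a large weight and raising the threshold by the same amount.

**Step 2: Find the next token.** Let $i$ be the hopping token. The token $i'$ that hops next is $i+1$ if the destination is a bay and $i<N-1$. It is $i-1$ if the destination is a terminal, and it is $i$ otherwise. (During the last hop the choice does not matter.) Compute $i'$ in binary, relative to the sector, by tables. Then decode it into at most $S+2$ indicator gates.

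**Step 3: Look up parked tokens.** Let $Q$ be either $\{i'\}$, or $i'$ together with its rivals. For both choices and each $1\le\ell\le3m$, we test whether a member of $Q$ is parked in a bay numbered $\ell$.

Number the tokens of each file $1,\dots,m$. The set $Q$ meets a file in no token, one token or all its tokens. So it meets the file in an interval $[\mathrm{lo},\mathrm{hi}]$ with $\mathrm{lo}\ge1$, where we write $[1,0]$ for the empty interval. Both endpoints are integer linear combinations of the indicators of $i'$.

Consider each file in this sector or an adjacent one, and each bay in its row. At most one member of the file is in the bay. Its number, or $0$ if there is none, is a weighted count of the tokens in the bay. Two gates at the bay compare this count with $\mathrm{lo}$ and $\mathrm{hi}$. An AND of these two gates, followed by ORs over the files, completes the test. This uses $O(S)$ gates, of which $O(S/mR)$ are at any one bay.

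**Step 4: Find the next hop.** If $i'\ge i$, the next source is the present destination, and its level $\ell$ for token $i'$ follows from the situation. If $i'=i-1$, the next source is the bay found by the first lookup. When $\ell<3m$, the second lookup tells us whether a rival of $i'$ is parked in a bay numbered $\ell+1$. Tables and $O(m)$ further gates, in constant depth, produce this bit and the binary form of $\ell$. Together with the situation, they determine the next hop.

The lookups take place a few steps after time $t$, so we must check that they are correct when needed. If time $t+D+1$ is in the same hop as $t$, the situation at $t$ already determines the situations at $t+D$ and $t+D+1$, and we ignore the lookups. Otherwise $t$ is among the last $D+1$ phases of its hop. No token moves after phase $3P/4+1$, so for large $m$ the lookups see the token positions at the end of the hop.

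In both cases we know the situations at $t+D$ and $t+D+1$. By property 2 of Lemma 3.6, the moves of that step are a function of the strings from Step 1 and the output of Step 4. These have at most $\log_2(SH^4)+O(1)$ bits in total. The moving particles belong to this sector or an adjacent one.

**Step 5: Announce the moves.** Choose a prime $\rho$ with $S^{1/8}\le\rho=O(S^{1/8})$ such that $\rho^8$ is at least the number of particles in any three sectors. Give the invisible particles of this sector and the adjacent ones distinct polynomials of degree at most $7$ over $\mathbb F_\rho$.

For each cell or depot $j$ and each point of $\mathbb F_\rho^2$, create a wire with site $j$ in layer $D$. Attach it to the particles whose polynomials have graphs through that point. Using a table, turn it on at time $t+D$ exactly when one of these particles enters $j$ in the step $t+D\to t+D+1$.

**Verification.** Each table has $O(\sqrt{SH^4})=O(S^{0.6})$ gates. A circuit has $O(H\rho^2)=O(S^{0.3})$ tables, and $O(\rho^2)=O(S/\kappa)$ wires at each site. Step 1 puts $O(\log S)$ gates at each cell. With the counts in Steps 2 to 4, this gives property 1.

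Each circuit has size and weights $m^{O(1)}$, and each particle is connected to at most nine circuits. A circuit has a gate on only if one of the last $D_0+2$ times was legible for its sector. At any time this holds for $O(1)$ circuits. This gives property 2.

Finally, fix a step $u\to u+1$ with $u\ge t_0=D_0+2$. For each of the three depths $D$, the time $u-D$ is legible for at most one sector, and at least one of these three times is legible for some sector. So between one and three circuits announce the step, and all other wires are off.

If an invisible particle $x$ enters $j$, then all $\rho$ of its wires at $j$ are on in each announcing circuit. Suppose it does not. Two distinct polynomials of degree at most $7$ agree in at most $7$ points, and at most $H$ particles move. Hence at most $21H$ of the wires of $x$ at $j$ are on. Since $\rho\ge H^{12}>84H$, property 3 follows. □
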